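# A Complete Criterion for Redundant Contexts in Optimal Mixed Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows a causal graph would like to know which observations it can ignore without lowering its optimal reward. Lee and Bareinboim gave a sufficient condition. We give a necessary and sufficient condition that can be checked in polynomial time. It allows unobserved confounders, arbitrary forgetting, and actions that observe other actions. The condition is exact for every mixed policy scope when actions have infinitely many values. With finite domains, it is exact whenever each action serving as a context reaches the reward along a path containing no other action. In both settings it characterizes non-redundancy under optimality.

## 1 Introduction

The size of a decision rule grows exponentially with the number of variables it reads. It is therefore useful to discard, before any learning takes place, the contexts that cannot improve the best achievable reward. This is difficult when there are several actions, because a context that says nothing about the reward may still help two actions coordinate or communicate.

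For a single action, d-separation settles the question [1, 3]. Van Merwijk, Carey and Everitt [4] proved that the reduction of Lauritzen and Nilsson [2] is complete for non-action contexts in soluble diagrams, where relevant past information is remembered. For general scopes, Lee and Bareinboim [1, Thm. 2] gave a sufficient condition for redundancy under optimality. Carey, Lee and Evans [5] established necessity results for part of that condition and left its completeness open. The recent account in [6] also gives a sufficient condition.

To see what happens when actions observe actions, take chance variables $A\to C$, a reward $Y$ with parents $A,X_1,\dots,X_4$, and the scope
$$\langle X_1,\{A,C\}\rangle,\quad \langle X_2,\{X_1\}\rangle,\quad \langle X_3,\{X_2,C\}\rangle,\quad \langle X_4,\{A,C,X_2,X_3\}\rangle .$$
It seems that $X_4$ needs $C$ in order to predict $X_1$. In fact, an optimal $X_1$ can be recovered from $A$ and its own descendants $X_2,X_3$, so $C$ is redundant for $X_4$. Theorem 2 of [1] does not yield this deletion. If $X_3$ also observes $X_1$, the deletion can lower the reward (Appendix A).

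**Contributions** (i) We give a polynomial-time graphical test for deleting any collection of contexts from any scope. (ii) We prove that accepted deletions are harmless, provided the actions that serve only as messengers have enough values. (iii) We construct a single finite model in which all rejected deletions are harmful. (iv) We deduce a characterization of non-redundancy under optimality.

**Preliminaries** A causal graph $\mathcal G$ is a DAG with reward node $Y$. Unobserved confounders are drawn as parentless nodes and are neither actions nor contexts. In a model, each node is a function of its parents and its own independent noise.

A *scope* $\mathcal S$ specifies a set of actions and a context set $\mathbf C_X$ for each action $X$. The reward is neither an action nor a context. Replacing the parents of each $X$ by $\mathbf C_X$ must give a DAG $\mathcal H$. We discard the nodes with no directed path to $Y$ in $\mathcal H$. All graphical terms refer to $\mathcal H$, and non-actions are called *chance nodes*. An *action path* is a directed path of actions, possibly of length zero.

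Chance nodes and noises have finite domains. Action domains are finite or countably infinite. A policy $\boldsymbol\pi$ chooses each $X$ from $\mathbf C_X$ and has expected reward $\mu_{\boldsymbol\pi}$, whose supremum is $\mu^*_{\mathcal S}$. Randomized policies are mixtures of deterministic ones, so we consider only the latter.

A *restriction* $\mathcal S'$ of $\mathcal S$ has the same actions and contexts $\mathbf C'_X\subseteq\mathbf C_X$. Following [1, Def. 4], $\mathcal S$ is *non-redundant under optimality* (NRO) if, in some model, $\mu^*_{\mathcal S'}<\mu^*_{\mathcal S}$ for every other scope $\mathcal S'$ obtained by dropping contexts or actions. A dropped action follows its natural mechanism.

## 2 Sources and Links: The Criterion

The criterion works in phases, growing a set $\mathbf K\ni Y$ of chance nodes that is closed under taking chance parents. Each $V\in\mathbf K$ has a designated directed path $\rho(V)$ to $Y$, called its *route*.

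**Definition 1 (Observed Set).** An action $X$ is *anchored* if it has a child in $\mathbf K$, and *free* otherwise. We fix such a child $w(X)$ when $X$ first becomes anchored. Anchored actions and members of $\mathbf K$ are *live*. For any action $A$, the *observed set* $\mathbf O_A$ consists of the chance nodes and anchored actions having a directed path of positive length to $A$ whose interior nodes are free actions. For a restriction $\mathcal S'$, the set $\mathbf O'_A$ is defined using only the edges that $\mathcal S'$ retains.

Thus a free action is treated as forwarding everything it sees, an effect familiar from decentralized control [7].

A *source* is a set of live nodes with a distinguished chance node, its *root*. *Links* form a symmetric relation on sources. Informally, the nodes of a source can be made to share a secret. Two sources are linked if a function of their secrets can be disclosed to $Y$ without disclosing more.

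**Definition 2 (Hidden Component).** Given a collection of sources and links, and an action $A$:

- $\mathcal N_A$ is the connected component of $\{Y\}$ among the sources disjoint from $\mathbf O_A$, and $\mathbf N_A$ is the union of its members.
- $\mathcal B_A$ consists of the sources outside $\mathcal N_A$ that are linked to a member of $\mathcal N_A$. They all meet $\mathbf O_A$.
- A source is *available* to $A$ if it meets $\mathbf C_A$, or belongs to $\mathcal B_{A'}$ for a free action $A'\in\mathbf C_A$.

Write $\mathrm{hid}(\mathbf Z)$ for the union of the sources disjoint from $\mathbf Z$. A *chain* is a sequence $P_0,\dots,P_k$ of anchored actions, $k\ge0$, with $P_l\in\mathbf O_{P_{l+1}}$.

Four rules produce links and *candidate* sources. A candidate has a *head* and inherits the root of $T$.

- **R1.** Link two sources if both meet the family $\{V\}\cup pa(V)$ of some $V\in\mathbf K$.
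- **R2.** If $X$ is anchored and $T\in\mathcal B_X$, then $T\cup\{X\}$ is a candidate with head $X$.
- **R3.** Link $T_1$ and $T_2$ if, for each $i=1,2$, there is an action path from some $A_i$ to an anchored $W_i$ such that $T_i\in\mathcal B_{W_i}$ and both sources are available to $A_i$.
- **R4.** Let $W$ be anchored and let $T\in\mathcal B_W$ be linked to $U\in\mathcal N_W$. Let $P_0,\dots,P_k$ be a chain whose only member in $\mathbf O_W$ is $P_k$. If $T$ and $U$ both meet $\mathbf O_{P_0}$, then $T\cup\{P_0,\dots,P_k\}$ is a candidate with head $P_0$.

**Algorithm 1.** The input is $\mathcal S$ and a list of restrictions. Start with $\mathbf K=\{Y\}$ and the trivial route. A phase has three steps.

1. While some $V'\in\mathbf K$ has a chance parent $V\notin\mathbf K$, add $V$, with route $V\to\rho(V')$.
2. Start afresh with the sources $\{V\}$ and $\rho(V)$ for $V\in\mathbf K$, both rooted at $V$. Here a route stands for its set of live nodes. Let $\mathcal Z$ consist of all $\mathbf O_A$ and all $\mathbf O'_A$ for the listed restrictions. Apply R1–R4 until nothing changes. Store a candidate as a source exactly when it is disjoint from some $\mathbf Z\in\mathcal Z$ for which its head is not yet in $\mathrm{hid}(\mathbf Z)$.
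3. Look for an anchored $X$ and a directed path from $\mathbf N_X$ to $X$ with no live interior node. If there is none, stop. Otherwise choose, for this $X$, such a path with the fewest interior chance nodes, and add those nodes to $\mathbf K$. Their routes follow the path and then $\rho(w(X))$. An interior action followed by a chance node takes that node as its $w$. Begin a new phase.

At termination, *accept* $\mathcal S'$ if
$$X\notin\mathrm{hid}(\mathbf O'_X)\quad\text{for every anchored }X,$$
and *reject* it otherwise.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the size of its input, and the following hold.*

1. *If $\mathcal S'$ is accepted, then $\mu^*_{\mathcal S'}=\mu^*_{\mathcal S}$ in every model in which each action that is both a context and free at termination has an infinite domain.*
2. *There is one model with finite domains in which $\mu^*_{\mathcal S'}<\mu^*_{\mathcal S}$ for every rejected $\mathcal S'$. There is also such a model in which all action domains are infinite.*

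For the running time, note that $\mathbf N_X\cap\mathbf O_X=\emptyset$, so step 3 always adds a node. With $d$ nodes there are at most $d$ phases, each storing at most $2d+d|\mathcal Z|$ sources. Rules R1–R3 are checked by enumeration and reachability. For fixed $T,U,W,P_0,\mathbf Z$, finding a chain for R4 that avoids $\mathbf Z$ is also a reachability problem. Parts 1 and 2 are derived in Sections 3 and 4.

An action that reaches $Y$ through chance nodes alone is anchored in the first phase. Theorem 1 therefore gives the following.

**Corollary 1.** *Consider either of these settings:*

- *(A) any scope, and models with infinite action domains;*
- *(B) a scope in which every action used as a context has a directed path to $Y$ containing no other action, and models with finite domains.*

*Then $\mu^*_{\mathcal S'}=\mu^*_{\mathcal S}$ holds in all models of the setting if and only if $\mathcal S'$ is accepted.*

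## 3 Redundancy under Optimality

Sources describe the ways in which the values of a well-chosen policy can vary together.

**Proposition 1.** *For every model and every policy $\boldsymbol\pi$ of $\mathcal S$, there is a distribution $Q$ on the live nodes of the last phase such that:*

1. *on its support, $Q$ equals $\prod_{V\in\mathbf K}P(v\mid\mathbf{pa}_V)$, the product of the model's kernels;*
2. *$\mathbb E_Q[Y]\ge\mu_{\boldsymbol\pi}$;*
3. *for each $\mathbf Z\in\mathcal Z$, two support points that agree on the live nodes of $\mathbf Z$ agree outside $\mathrm{hid}(\mathbf Z)$.*

The proof is in Appendix B. It first replaces unnecessary contexts by simulated ones and fixes the simulation noise, extending the fixing argument of [1]. It then exchanges action values between two support points. This second step captures cases, such as the introductory example, where descendants determine an action.

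Part 1 of Theorem 1 follows. Let every free action that is a context encode all its contexts, so that each anchored $X$ can read $\mathbf O'_X$. If $\mathcal S'$ is accepted, $X$ is a function of the live nodes of $\mathbf O'_X$ on the support of $Q$. Use this function as its rule. The resulting policy gives every support point its $Q$-probability. It therefore induces $Q$ and earns at least $\mu_{\boldsymbol\pi}$.

## 4 Non-Redundancy under Optimality

For the converse, we build a model that rewards the agent for sharing a random string among the nodes of each source.

**Proposition 2.** *There is a finite model, with constant natural mechanisms for the actions, in which $\mu^*_{\mathcal S}\ge0$, while $\mu^*_{\mathcal S'}\le-1/2$ for every rejected restriction and every smaller scope that drops an anchored action. The model extends to infinite action domains with the same bounds.*

The difficulty is that any bits an action can write may also carry unintended messages to other actions. Appendix C controls this by authenticating the intended values, with key lengths decreasing along the run of the algorithm.

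Making an action report a secret that it can know only by behaving as intended is an idea used in [4, 5]. Our linear tags are standard in authentication and secure computation [8, 9]. The construction for R4 is a form of conditional disclosure of secrets [10]. We prove all the properties we need.

**Corollary 2.** *Suppose every action of $\mathcal S$ is an ancestor of $Y$. Run Algorithm 1 on all restrictions that delete one context from one action. In either setting of Corollary 1, $\mathcal S$ is NRO if and only if all of them are rejected.*

*Proof.* An accepted restriction rules out NRO. Suppose all are rejected. Proposition 2 handles every smaller scope that deletes a context or drops an anchored action. It remains to handle dropping a free action.

Every source containing an anchored $X$ meets $\mathbf O_X$ (Lemma 1(c)). Deleting a chance context outside $\mathbf K$ would therefore be accepted, so there is no such context. Then every chance node is in $\mathbf K$, since a topologically last exception would have an action child. Each free action is consequently a context. Dropping it makes it constant, and the resulting policies can be reproduced after deleting one of its outgoing edges. ∎

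## 5 Conclusions

Redundancy under optimality has an exact polynomial-time test in settings (A) and (B), with no assumption about recall. For every scope, the test accepts each deletion that is harmless in all finite models, so no sound graphical criterion can certify more.

We do not settle the case of arbitrary scopes with finite action domains. Rejection remains conclusive there, but acceptance needs the domain assumption. For example, let $Y$ have parents $C,X_2$, let $X_1$ observe $C$, and let $X_2$ observe $C,X_1$. Deleting $C$ from the contexts of $X_2$ is accepted, yet it can be harmful if $X_1$ has only one value.

## A Discussion of the Introductory Example

Fix a policy, restrict the actions to the finitely many values it uses, and keep the rules of $X_2,X_3$. For each $(a,x_2,x_3)$ that occurs, select a best pair $(x_1,x_4)$ among those for which the rule of $X_2$ maps $x_1$ to $x_2$. From $(a,c)$, action $X_1$ computes the $(x_2,x_3)$ that the old policy would produce and plays the selected $x_1$. This leaves $x_2,x_3$ unchanged. Then $X_4$ plays the selected $x_4$ without reading $C$, and the reward does not decrease.

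In the notation of [1, Lemma 1 and Thm. 2], read graphically, deleting only this context requires $C\in\mathbf Z$ and one of two choices of $\mathbf X'$.

- If $\mathbf X'=\{X_4\}$, condition 1 fails along $\pi_{X_4}\to X_4\leftarrow C\to X_1\to Y$.
- If $\mathbf X'=\{X_2,X_4\}$, condition 2 forces $X_1\prec C$. Fixing $C$ then requires $X_1$, which is not implied by $\{A,X_2,X_3\}$.

So the condition of [1] is not necessary, even in setting (B).

Now let $X_3$ also observe $X_1$. The path $A\to C\to X_3$ makes $C$ live. Rule R4 applies with $T=\{C\}$, $U=\{A\}$, $W=X_3$ and the chain $X_1$. Hence a source through $X_1$ avoids $\{A,X_2,X_3\}$. It meets $\mathbf O_{X_1}\subseteq\mathbf O_{X_4}$ and is linked to $\{Y\}$. By R2, the deletion is rejected.

## B Redundancy under Optimality

All notation refers to the last phase. We repeatedly use *saturation*: a candidate disjoint from $\mathbf Z\in\mathcal Z$ has its head in $\mathrm{hid}(\mathbf Z)$.

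Call two live nodes *adjacent* if every source containing the first is linked to every source containing the second. For anchored $X$, let $\mathbf B_X$ be the set of live nodes all of whose sources belong to $\mathcal B_X$. A node in no source satisfies these conditions vacuously. Note that $\mathbf B_X\cap\mathbf N_X=\emptyset$.

### B.1 Graphical Properties

**Lemma 1.** *Let $A$ be any action, and let $P,W,X$ be anchored.*

- *(a) The family of each node in $\mathbf K$ is a clique. A node outside $\mathbf N_X$ that is adjacent to a node of $\mathbf N_X$ lies in $\mathbf B_X$.*
- *(b) If $V\in\mathbf K$ is not an ancestor of $A$, then $\{V\}\in\mathcal N_A$.*
- *(c) Any two members of $\mathcal B_X$ are linked. Every source containing $X$ belongs to $\mathcal B_X$.*
- *(d) If $P\notin\mathbf N_A\cup\mathbf O_A$, then $\mathcal N_A\subseteq\mathcal N_P$.*
- *(e) If $\mathbf B_W$ has a node outside $\mathbf N_X\cup\mathbf B_X$, then $\mathcal N_X\subseteq\mathcal N_W$.*
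- *(f) Suppose $P$ is $W$ or an ancestor of $W$, $\mathcal N_A=\mathcal N_P\subseteq\mathcal N_W$, and $W\notin\mathbf O_A$. Then every $T\in\mathcal B_W$ meets $\mathbf O_A$.*

*Proof.* If $\mathbf O_A\subseteq\mathbf O_X$, then $\mathcal N_X\subseteq\mathcal N_A$. Also, since $\mathcal N_A$ is connected and contains $\{Y\}$,
$$\mathcal N_A\not\subseteq\mathcal N_P\ \Longrightarrow\ \mathcal N_A\cap\mathcal B_P\ne\emptyset. \tag{1}$$

(a) This follows from R1 and the definitions.

(b) The sources $\{V\},\rho(V),\{Y\}$ avoid $\mathbf O_A$ and are consecutively linked by R1.

(c) A source $T\in\mathcal B_X$ meets $\mathbf C_X$, or meets $\mathbf O_{A'}$ for a free $A'\in\mathbf C_X$. In the latter case $\mathcal N_X\subseteq\mathcal N_{A'}$ gives $T\in\mathcal B_{A'}$. So $T$ is available to $X$, and R3 with paths of length zero gives the first claim. By construction, every source containing $X$ meets $\mathbf O_X$. It is linked to $\{w(X)\}$, which lies in $\mathcal N_X$ by (b).

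(d) Otherwise take $U\in\mathcal N_A\cap\mathcal B_P$ by (1). The candidate $U\cup\{P\}$ avoids $\mathbf O_A$, so some source containing $P$ does too. By (c) that source is linked to $U$. Hence $P\in\mathbf N_A$, a contradiction.

(e) Otherwise take $U\in\mathcal N_X\cap\mathcal B_W$. Every source through the given node is linked to $U$ by (c) and lies outside $\mathcal N_X$. The node is then in $\mathbf B_X$, a contradiction.

(f) Otherwise $T\cup\{W\}$ avoids $\mathbf O_A$, so some source containing $W$ does too. That source is linked to $\{w(W)\}\in\mathcal N_P=\mathcal N_A$. It therefore lies in $\mathcal N_A\subseteq\mathcal N_W$, contradicting (c). ∎

Say that an anchored $W$ *follows* a collection $\mathcal N$ if $\mathcal N\subseteq\mathcal N_W$ and there is a chain $P_0,\dots,P_k=W$ with $\mathcal N_{P_0}=\mathcal N$.

**Lemma 2.** *If $W_1,W_2$ follow $\mathcal N$, then every $T_1\in\mathcal B_{W_1}$ is linked to every $T_2\in\mathcal B_{W_2}$.*

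*Proof.* Let $A$ be a topologically earliest action, free or anchored, that has $\mathcal N_A=\mathcal N$ and an action path to $W_1$. By R3 and symmetry, it suffices to show that each $T_j$ is available to $A$.

Take the chain $P_0,\dots,P_k=W_j$. No $P_l$ lies in $\mathbf O_A$, for then $P_0$ would contradict the choice of $A$. By Lemma 1(f), $T_j$ meets $\mathbf O_A$. If it meets $\mathbf C_A$, we are done. Otherwise it meets $\mathbf O_{A'}\subseteq\mathbf O_A$ for a free $A'\in\mathbf C_A$. The choice of $A$ gives $\mathcal N\subsetneq\mathcal N_{A'}$.

By Lemma 1(d), $P_0\in\mathbf N_{A'}$. If $P_l\in\mathbf N_{A'}$, then $\mathcal N_{A'}\not\subseteq\mathcal N_{P_{l+1}}$, because $P_l\in\mathbf O_{P_{l+1}}$. So (d) gives $P_{l+1}\in\mathbf N_{A'}$. Thus a member of $\mathcal N_{A'}$ contains $W_j$. It is linked to $T_j$ by (c), and hence $T_j\in\mathcal B_{A'}$. ∎

For anchored $X$, let $\mathbf E_X$ consist of the live $V\notin\mathbf N_X$ that are chance nodes or are actions with $\mathcal N_X\not\subseteq\mathcal N_V$. This set depends only on $\mathcal N_X$. By Lemma 1(b,d), its members are ancestors of $X$ and its actions lie in $\mathbf O_X$.

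List the live nodes in an order $\prec$ as follows. A chance node is *ready* once its parents are listed, and an action $X$ once $\mathbf E_X$ is listed. If an unlisted action is ready, list one whose $\mathcal N_X$ is inclusion-maximal among such actions. Otherwise list a ready chance node. Define
$$\mathbf F_X=\{W\succeq X: W\notin\mathbf N_X\},\qquad \mathbf R_X=\bigcup_{W\in\mathbf F_X}\mathbf B_W .$$

**Lemma 3.** *Every member of $\mathbf F_X$ is an action that follows $\mathcal N_X$. The set $\mathbf R_X$ is a clique, contains $\mathbf B_X$, and is disjoint from $\mathbf N_X$.*

*Proof.* A member $W$ of $\mathbf F_X$ is not in $\mathbf E_X$, so it is an action with $\mathcal N_X\subseteq\mathcal N_W$. Consider the moment when $X$ is chosen. If $W$ is not ready, $\mathbf E_W$ has an unlisted member, which again lies in $\mathbf F_X$. Repeating this gives a chain to $W$ from a ready $P_0\in\mathbf F_X$. Maximality gives $\mathcal N_{P_0}=\mathcal N_X$. The remaining claims follow from Lemma 2, $X\in\mathbf F_X$, and $\mathbf B_W\cap\mathbf N_W=\emptyset$. ∎

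### B.2 Proof of Proposition 1

**Relaxation** Restrict each anchored action to the finitely many values it takes under $\boldsymbol\pi$, and label these by integers. A *relaxed policy* makes each anchored $X$ a function of the nodes $V\prec X$ outside $\mathbf N_X$. Together with the kernels of $\mathbf K$, it defines a distribution on the live nodes that satisfies property 1.

Some relaxed policy earns at least $\mu_{\boldsymbol\pi}$. To see this, fix the noises of the chance nodes outside $\mathbf K$ at their most favorable values. Each anchored $X$ is now a function of the live nodes that reach it with no live interior node. These lie outside $\mathbf N_X$, because the algorithm has stopped. Any such input $V\notin\mathbf E_X$ is an action with $\mathbf N_X\subseteq\mathbf N_V$. Substituting the rules of these actions repeatedly makes $X$ a function of $\mathbf E_X$.

Let $X_1\prec X_2\prec\cdots$ be the anchored actions. Call a relaxed policy *best* if it lexicographically maximizes
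$$(\mathbb E Y,\,-\mathbb E X_1,\,-\mathbb E X_2,\dots).$$
A best policy satisfies property 2.

**Fixing** We show that some best policy makes every $X$ a function of the earlier nodes of $\mathbf R_X$. Suppose this holds for the actions before $X$. The law of the nodes before $X$ then factorizes over cliques.

Let $\mathbf J$ be a component, under adjacency, of $\{V\prec X\}\setminus(\mathbf N_X\cup\mathbf R_X)$. Let $\partial\mathbf J$ be its set of neighbors outside $\mathbf J$ and before $X$. Lemma 1(a) gives $\partial\mathbf J\subseteq\mathbf R_X$. Given $\partial\mathbf J$, the set $\mathbf J$ is independent of the other nodes before $X$.

Chance nodes after $X$ lie in $\mathbf N_X$, so they have no parent in $\mathbf J$. Moreover, an action $W\succeq X$ that may read a node of $\mathbf J$ may read all of $\mathbf J\cup\partial\mathbf J$. Otherwise, some node of $\mathbf J\setminus\mathbf N_W$ would be adjacent to $\mathbf N_W$ and so lie in $\mathbf B_W$. Lemma 1(e) would give $W\in\mathbf F_X$, placing that node in $\mathbf R_X$.

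Write a fresh draw of $\mathbf J$ given $\partial\mathbf J$ as $f(\partial\mathbf J,\xi)$, with $\xi$ independent and finite-valued. Feed this same draw, in place of $\mathbf J$, to all actions $W\succeq X$ that read it. Averaged over $\xi$, the law of the nodes outside $\mathbf J$ is unchanged, and so is the law of $\mathbf J$.

The objective vector is thus an average of objective vectors of relaxed policies, one for each value of $\xi$. Each of these policies must be best. Fix one, and repeat for the other components and then for later actions. Let $Q$ be the distribution of the resulting best policy.

**Exchange** Let support points $\mathbf v,\mathbf v'$ agree on the live nodes of $\mathbf Z\in\mathcal Z$. Let $\Delta$ be the set of nodes outside $\mathrm{hid}(\mathbf Z)$ where they differ. It avoids $\mathbf Z$, and it consists of actions because chance singletons are sources. Suppose $\Delta\ne\emptyset$.

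Among the $P\in\Delta$ with $\mathbf E_P\cap\Delta=\emptyset$, choose $P^*$ with $\mathcal N=\mathcal N_{P^*}$ maximal. Let $X$ be the first anchored action with $\mathcal N_X=\mathcal N$. Put $\mathbf N=\mathbf N_X$ and $\mathbf D=\Delta\setminus\mathbf N$, so that $P^*\in\mathbf D$.

Each $P\in\mathbf D$ is outside $\mathbf E_X=\mathbf E_{P^*}$. Hence $\mathcal N\subseteq\mathcal N_P$ and $\mathbf E_P\cap\Delta\subseteq\mathbf D$. Tracing backwards and using maximality, we find a chain
$$P_0,\dots,P_k=P\ \text{ in }\mathbf D,\qquad P_l\in\mathbf E_{P_{l+1}},\qquad\mathcal N_{P_0}=\mathcal N. \tag{2}$$
In particular $\mathbf D\subseteq\mathbf F_X$. Define an assignment $\mathbf h$ outside $\mathbf N$ by using $\mathbf v'$ on $\mathbf D$ and $\mathbf v$ elsewhere.

*Claim 1. On $\mathbf B_X$, $\mathbf h$ equals $\mathbf v'$.*

Otherwise a node of $\mathbf B_X$ lies in a source $T$ avoiding $\mathbf Z$. Then $T\in\mathcal B_{P^*}$, and R2 puts $P^*$ in $\mathrm{hid}(\mathbf Z)$, a contradiction.

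*Claim 2. If $W\in\mathbf F_X$ and $\mathcal N_W\ne\mathcal N$, then $\mathbf h$ agrees on all of $\mathbf R_W$ with one of $\mathbf v,\mathbf v'$.*

Otherwise $\mathbf R_W$ contains some $P\in\mathbf D$, and also a node of a source $T$ avoiding $\mathbf Z$. By (1), choose $U\in\mathcal N_W\cap\mathcal B_X$. Since $\mathbf F_W\subseteq\mathbf F_X$, Lemmas 2 and 3 link $T$ to $U$. As $\mathbf R_W$ avoids $\mathbf N_W$, we have $T\in\mathcal B_W$.

In the chain (2), take the last $P_l$ with $\mathcal N_W\not\subseteq\mathcal N_{P_l}$. There is one, since $P_0$ qualifies. This node is outside $\mathbf N_W$: either it is $P\in\mathbf R_W$, or it is outside $\mathbf N_{P_{l+1}}\supseteq\mathbf N_W$. Lemma 1(d) gives $P_l\in\mathbf O_W$.

Cut the chain at its first member in $\mathbf O_W$. The source $U\in\mathcal B_{P_0}$ meets $\mathbf O_{P_0}$, and so does $T$ by Lemma 1(f). Rule R4 now gives a candidate with head $P_0$ that avoids $\mathbf Z$. This contradicts $P_0\in\Delta$ and proves the claim.

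Let $\mathcal E$ be the event that the nodes before $X$ and outside $\mathbf N$ have their values in $\mathbf v$. It has positive probability, and on it all nodes outside $\mathbf N$ have their values in $\mathbf v$. Every action $W$ with $\mathcal N_W=\mathcal N$ can recognize $\mathcal E$. Change these actions to play according to $\mathbf h$ on $\mathcal E$. By Claim 2, the unchanged rules of the other actions in $\mathbf F_X$ then also produce $\mathbf h$.

The factors involving a node of $\mathbf N$ are unchanged. They are supported on cliques, so they involve only $\mathbf N\cup\mathbf B_X$. The expected reward given all nodes outside $\mathbf N$ is therefore the same function $u$ of $\mathbf B_X$ under both policies. By Claim 1, the reward changes by
$$Q(\mathcal E)\bigl(u(\mathbf v')-u(\mathbf v)\bigr).$$

The same construction applies with $\mathbf v,\mathbf v'$ interchanged, so optimality forces $u(\mathbf v)=u(\mathbf v')$. One of the two changes strictly lowers the mean of the first action in $\mathbf D$. It preserves the expected reward and all earlier nodes. This contradicts the choice of a best policy. Hence $\Delta=\emptyset$, which is property 3. ∎

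## C Non-Redundancy under Optimality

We prove Proposition 2. The model depends on a large integer $n$. "Polynomial" means polynomial in $n$ for the fixed input. Bit strings are added over $\mathbb F_2$, and $|\cdot|$ denotes length.

### C.1 Registers, Stages and Requests

A chance node holds a tuple of bit strings, called *registers*, computed from its parents and its own fair coins. The node $Y$ also computes registers, but outputs only the reward.

An action has registers of fixed lengths. The values encoding them are *legal*. Its domain may be any countable set containing the legal values and at least one other. An illegal value is read as all zeros, and the natural mechanism outputs a constant illegal value. Each action register will have a prescribed content, computable from the action's contexts. These prescriptions define the *honest policy*.

We make one *stage* for each link, stored candidate and enlargement of $\mathbf K$, in the order of the run. An enlargement consists of step 3 and the following step 1, and belongs to the phase of that step 3. The initial step 1 is an enlargement preceding all phases. We append a final stage to the last phase.

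A stage may send two kinds of request to earlier stages.

- $\mathsf{hold}(T,c)$: every node of $T$ is to hold a copy of the register $c$ at its root.
- $\mathsf{gate}(T_1,T_2,g,m_1,m_2)$: for linked sources with two-bit registers $m_i$ at their roots, $Y$ is to obtain the bit $g(m_1,m_2)$.

The inputs are registers of the requesting stage. A request is served by the stage that created its source or link. For a route $\rho(V)$, this is the enlargement that added $V$. Singletons need no service. Hold requests for one source are concatenated, and gates are served in parallel with independent coins.

Since routes end at $Y$, the request $\mathsf{hold}(\rho(V),c)$ *publishes* $c$. To publish a register of an anchored $A$, we first copy it to $w(A)$. All inputs other than published ones will be functions of coins at their roots. Only route requests cross from one phase to an earlier one.

**The final stage** For every action $A$ that is eventually anchored, place a *probe* at $w(A)$ and publish it. The probe records whether $A$ is legal. It also records two independent uniform positions in the registers of $A$, if there are any, and the bits at those positions. Pad each probe to $n$ bits.

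For each source $T$ of the last phase, request $\mathsf{hold}(T,c_T)$. The strings $c_T$ are independent and uniform, and each is $n$ bits longer than all probes together.

The other stages are designed from last to first. For a given stage, let $b$ be the total length of the registers of later stages. The stage will use a number of bits polynomial in $n+b$. Since the number of stages is fixed, all lengths are polynomial, and the probes fit into $n$ bits for large $n$.

### C.2 The Stages

When an action uses data held in its observed set, we place *transit* copies at the free actions on a connecting path. Every action register will either be published or have one of three kinds. For each action that is eventually anchored, $Y$ tests its legality flag and makes the following tests whenever the probes hit the relevant positions.

- A *copy* is compared with a designated register of a descendant action.
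- A *known* register is compared with the content that $Y$ computes for it.
- A *pair* $(\hat v,\hat r)$ consists of bits $\hat v_j$ and $t$-bit tags $\hat r_j$. It is *valid* for $(\lambda,s)$ if $\hat r_j+\hat v_j\lambda=s_j$ for all $j$. Here $Y$ will know $(\lambda,s)$, and each coordinate equation involves two bits of the pair.

Two different valid pairs determine $\lambda$: add their tags at an index where their bits differ.

**Keys** Given $U\in\mathcal N_A$, take a path of links $U=U_1,\dots,U_m=\{Y\}$ in $\mathcal N_A$. Put independent uniform strings $\kappa_j$ of equal length at their roots, and request gates for the bits of each $\kappa_j+\kappa_{j+1}$. Then $Y$ obtains $\kappa_1$. We call it a *key at $U$ hidden from $A$*.

**Commitments** Let $v$ be a string at the root of $T\in\mathcal B_A$. To *commit $v$ for $A$*, choose $U\in\mathcal N_A$ linked to $T$. Take a key $(\lambda,p_1,p_2,\dots)$ at $U$ hidden from $A$, and uniform strings $r_j$ at the root of $T$. Each of $\lambda,p_j,r_j$ has $t$ bits. Request $\mathsf{hold}(T,(v,r))$ and gates for the bits of
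$$h_j=v_j\lambda+r_j+p_j .$$
Then $Y$ obtains $\lambda$ and $s_j=h_j+p_j$, for which $(v,r)$ is valid.

We take $t=n+2b$ in R2 and R4. In R3 we take $t=n+b+b'$, where $b'$ is the total length of the certificates held by actions in that stage. This length does not depend on $t$.

**Stage R1** Request $\mathsf{hold}(T_i,m_i)$ for both $i$. The node $V$ computes $g(m_1,m_2)$ and publishes it.

**Stage R2** Commit the input $c$ for $X$. Action $X$ holds the pair $(c,r)$, and the transit registers are copies of it.

**Stage R3** Index the coordinates of $\mathbb F_2^4$ by two-bit strings, with unit vectors $\delta_m$. For $j=1,\dots,n$, draw uniform $u_j\in\mathbb F_2^4$ at the root of $T_1$ and uniform $\beta_j\in\mathbb F_2$ at the root of $T_2$. Define subsets of $\mathbb F_2\times\mathbb F_2^4$ by
$$I_{1j}=\{(y,x):x\in\{u_j,u_j+\delta_{m_1}\}\},\qquad I_{2j}=\Bigl\{(y,x):\sum_{m:\,g(m,m_2)=y}x[m]=\beta_j\Bigr\}.$$
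A *certificate* is a tuple $(y,x_1,\dots,x_n)$ with $(y,x_j)\in I_{1j}\cap I_{2j}$ for all $j$. For $y=g(m_1,m_2)$ there is exactly one. For the other value of $y$, one exists with probability $2^{-n}$.

Each $A_i$ obtains $(m_1,u)$ and $(m_2,\beta)$ as follows. If the source concerned meets $\mathbf C_{A_i}$, use a hold request. Otherwise, commit the data for the free action $A'$ that witnesses availability, and carry the resulting pair in transit up to and including $A'$.

Action $A_i$ computes the true certificate, and each action on its path to $W_i$ holds it. Those before $W_i$ hold copies of the certificate at $W_i$.

Commit for $W_i$ the indicator bits of the sets $I_{i1},\dots,I_{in}$. Transit registers for this commitment are pairs. Action $W_i$ appends to its certificate only the $n$ tags of the indicators of $(y,x_j)$, and this register is published. The node $Y$ tests that the two certificates agree and that every appended tag is valid for the bit 1. It takes $y$ as the gate's output.

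**Stage R4** Commit the input $c$ for $W$, using the source $U$ of the rule. Extend the key by uniform $t$-bit strings $q_j$, and request $\mathsf{hold}(U,(\lambda,q))$. Action $P_0$ computes
$$(c_j,\ q_j+c_j\lambda)_j$$
and passes it along the chain. At $P_k$ it is a pair for $(\lambda,q)$. Its earlier occurrences, and the transit of $c$ to $P_0$, are copies of all or part of that pair. The transit of $(\lambda,q)$ is known.

Action $W$ reads $(c,r)$, whose transit registers are pairs. It holds only the strings $(q_j+c_j\lambda)+r_j=q_j+s_j$, a known register.

**Enlargement** Nodes added in step 1 copy their inputs along chance edges of their routes. This completes the initial enlargement.

For a later one, let the path run from a node of $U\in\mathcal N_X$ to $X$. Let $C_1,\dots,C_k$ be its interior chance nodes, and put $C_{k+1}=w(X)$. The *message* $m_i$ consists of the inputs that join the path at $C_i$ and whatever is forwarded from $C_{i-1}$ as described next.

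If $C_{i+1}$ immediately follows $C_i$, it copies $m_i$. Otherwise let $X_i$ be the action immediately before $C_{i+1}$, so that $X_k=X$. For such $i$, in increasing order, define a key $a_i=(\lambda,q,e)$:

- $\lambda$ and each $q_j$ have $t=n+b+|m_i|$ bits, with one $q_j$ for each bit of $m_i$;
- $e$ has $2M$ blocks of $t'=t+|q|$ bits, where $M=2|(\lambda,q)|$.

Together these form a key at $U$ hidden from $X$. Request that $U$ hold it. Copy $a_i$ along the path as far as the predecessor of $C_i$. At actions, these registers are known. The node $C_i$ stores the later keys $a_{>i}$, but not $a_i$.

Using the version of $a_i$ that it receives, $C_i$ samples a uniform position of $(\lambda,q)$. It encodes the position and its bit as $z\in\{1,\dots,M\}$ and sets $\ell=M\pm z$ with a fresh fair sign. It stores the *report*
$$\bigl(m_i,\ (q_j+m_{ij}\lambda)_j,\ \ell,\ e_1,\dots,e_\ell\bigr),$$
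padded with zeros. Action $X_i$ holds this report, with copies in transit. The node $C_{i+1}$ includes the report of $X_i$ in its message, or publishes it if $i=k$.

For each report it receives, with claimed level $\hat\ell$, the node $Y$ makes three tests against the true key:

- the message and tags are valid for $(\lambda,q)$;
- the blocks are exactly the first $\hat\ell$ blocks, properly padded;
- $|\hat\ell-M|$ encodes a position of $(\lambda,q)$ and its true bit.

The reward will increase with $\hat\ell$, while the blocks prevent overstating it. Thus $Y$ can check the key that $C_i$ received before it has any reason to trust the actions that carried it.

The honest policy serves all requests and passes all tests with probability one.

### C.3 Secrecy

Let $\mathbf Z$ be a set of chance nodes and currently anchored actions. Its *share* of $\mathsf{hold}(T,c)$ is $c$ if it meets $T$, and nothing otherwise. Its share of a gate is the output, together with each $m_i$ for which it meets $T_i$.

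**Lemma 4.** *Fix a stage, and let $\mathbf Z$ be as above for its phase. Freeze the inputs that this stage and later ones send to earlier stages, and run the earlier stages as prescribed. The joint law of their registers at $\mathbf Z$ depends only on the shares of $\mathbf Z$. Moreover, the input of a route request affects only registers on that route.*

*Proof.* An enlargement uses an input only along its route and in the publication of the last report. That publication uses a final segment of the same route. Induction gives the second claim. The first claim follows at the start of a phase, since only route requests enter earlier phases.

We continue by induction within the phase. It suffices to check that, for each of R1–R4, the joint law of its registers at $\mathbf Z$ and the shares of the requests it issues depends only on the shares of the requests it serves. This is immediate for R1, and whenever the share includes all inputs.

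For R2 and R4, suppose $\mathbf Z$ avoids the new source. Everything visible is a function of the key coins and $h$. This includes the register $q+h+p$ of $W$ in R4. Since $r$ is uniform, $h$ is uniform and independent of the key coins, whatever $c$ is.

For R3, reveal all key coins and all strings $h$. For a commitment on a source that $\mathbf Z$ avoids, $h$ is uniform and independent of the key coins and certificate data. Its appended tags, if any, equal $h_j+p_j+\lambda$.

It remains to consider the certificate. Each $x_j$ equals $u_j$ plus an independent uniform multiple of $\delta_{m_1}$. So the law of $(x,u)$ depends only on $m_1$, and $x$ is uniform. Also, $\beta$ is determined by $(x,y,m_2)$. These facts cover the cases in which $\mathbf Z$ meets only $T_1$, neither source, or only $T_2$. ∎

### C.4 Enforcement

Fix any policy of $\mathcal S$. A register is *correct* if it has the content obtained by running its stage and the earlier ones as prescribed, with the same coins and with later registers frozen at their actual values.

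We list events, called *assertions*, whose number $J$ does not depend on $n$. Let $\varepsilon_j$ be the probability that one of the first $j$ fails, with $\varepsilon_0=0$. The first assertion is that all tests pass. Assertion $j$ is *safe* if
$$\varepsilon_j\le\mathrm{poly}(n)\,(\varepsilon_{j-1}+2^{-n}),$$
uniformly over policies and action domains.

We treat the stages from first to last. After each one, the assertions will imply the following invariant.

> All actions anchored so far are legal. All registers of the stages treated so far are correct at chance nodes and at these actions. Every transit pair of those stages is correct or invalid.

We use two arguments repeatedly.

**Probing** Suppose the preceding assertions ensure that $Y$ receives the relevant probes and has the right comparison data. For a copy, this includes correctness of the descendant's register. It is then safe to assert legality, correctness of a copy or known register, or validity of a pair.

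Indeed, the action's value and the true comparison data are independent of the positions drawn by these probes, which are downstream of the action. A violation is hit with probability at least $1/\mathrm{poly}(n)$. If it is hit, a preceding assertion fails.

**Guessing** The value of an action $A$ is determined by its *view*, the values of $\mathbf O_A$. Let the *advice* $\sigma$ consist of all later-stage registers and any further strings specified below. For each fixed $\sigma$, compute a view $\Phi_\sigma$ from the coins, freezing the advice and running the earlier stages as prescribed. When the preceding assertions hold, the actual view is $\Phi_\sigma$ at the actual $\sigma$.

Suppose a uniform $d$-bit string is independent of $\Phi_\sigma$, together with some auxiliary data, for every fixed $\sigma$. A union bound over $\sigma$ gives
$$\Pr(\text{preceding assertions hold and the string is recovered})\le2^{|\sigma|-d} \tag{3}$$
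for any fixed method of recovery from the advice, view and auxiliary data. The actual advice may depend on the string arbitrarily.

Consider a commitment for $A$. The set $\mathbf O_A$ avoids every source used to deliver its key. Its shares involve the key coins only through $h$ and the sums $\kappa_j+\kappa_{j+1}$. Given the other coins of the stage, these are independent of $\lambda$, because $p$ masks $h$. By Lemma 4, (3) applies to $\lambda$ with auxiliary data $(v,r)$, provided the action registers of the current stage disclose nothing further about $\lambda$. We check this in each case. A publication by $A$ itself cannot affect its view.

**R1** The invariant follows from the preceding assertions.

**R2** Assert validity of the pair at $X$ by probing. No action register of this stage lies in $\mathbf O_X$. A valid incorrect pair reveals $\lambda$, so correctness is safe by (3).

**R3** Add to the advice all certificates held by actions in this stage. Consider a commitment for $W_1$. If $W_2\ne W_1$ and the tests pass, the register of $W_2$ is determined by its certificates and its own commitments. Thus (3) applies.

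Presenting an indicator that equals 0 as though it were 1 reveals $\lambda$. It is therefore safe to assert that the certificate at $W_1$ satisfies all $I_{1j}$. Symmetrically, that at $W_2$ satisfies all $I_{2j}$. The two certificates agree. It is also safe to assert that no certificate with the wrong label exists. Both registers, and the gate's output, are then correct.

**R4** By probing, assert that the register of $W$ is correct and that the pair at $P_k$ is valid. Write this pair as $(v_j,q_j+v_j\lambda)_j$, and add $v$ to the advice.

No other member of the chain lies in $\mathbf O_W$. For fixed $v$, the strings $q_j$ mask $\lambda$ in this pair, so (3) applies. If $v_j\ne c_j$, adding the $j$th string held by $W$, the tag at $P_k$, and $r_j$ gives $\lambda$. Hence $v=c$ is safe.

**Completing R2–R4** Use probing to assert correctness of the remaining copies at anchored actions. Each transit pair lies at an action $A'$ with $\mathbf O_{A'}\subseteq\mathbf O_A$, where its commitment is for $A$. The same application of (3) makes it safe to assert that this pair is correct or invalid. The invariant follows.

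**Enlargement** The initial enlargement needs only the legality assertions. For a later one, use the observed sets from before the enlargement. The path has the fewest chance nodes, so $\mathbf O_{X_i}$ contains no node of $\mathbf N_X$ and no $C_j$ with $j<i$. By Lemma 4, with later registers frozen, the view of $X_i$ apart from this stage's registers at $C_i$ is independent of all the keys.

Treat the indices $i$ in decreasing order. At each step, the preceding assertions ensure that $Y$ receives what is published at $C_{i+1}$. If $C_i$ immediately precedes $C_{i+1}$, nothing is needed. Otherwise make four assertions.

*(i) Action $X_i$ is legal and holds the true $a_{>i}$.* This is safe by probing.

*(ii) The claimed level $\hat\ell$ equals $\ell$.* Fix a value of $\ell$. Add to the advice the message, the tags, the $\ell$ blocks, and the version of $a_{>i}$ stored at $C_i$. The advice has length
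$$b+|m_i|+|q|+\ell t'+|a_{>i}|.$$
If $\hat\ell>\ell$ and the preceding assertions hold, $X_i$ has produced the true $a_{>i}$ and the first $\ell+1$ true blocks. These are $n$ bits longer than the advice. Summing (3) over $\ell$ bounds the probability by $(2M+1)2^{-n}$.

Let this be assertion $j$. Let $D_j$ be $\hat\ell-M$ as read by $Y$, truncated to $[-M,M]$. Let $\mathcal E$ be the event that a preceding assertion fails or $\hat\ell>\ell$. Pointwise,
$$D_j\le\ell-M-\mathbf 1[\hat\ell\ne\ell]+(2M+1)\mathbf 1_{\mathcal E}.$$
The fair sign gives $\mathbb E\ell=M$ under every policy. Therefore
$$\varepsilon_j\le\mathrm{poly}(n)\,(\varepsilon_{j-1}+2^{-n})-\mathbb E D_j. \tag{4}$$

*(iii) The node $C_i$ received the true $(\lambda,q)$.* Its sampled position is independent of both the received key and the true key. By (ii), $Y$ tests the bit at that position. So this is safe, as in probing.

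*(iv) The reported message is $m_i$.* Fix $\ell$ and use the advice in (ii), omitting the tags. By (iii), the tags at $C_i$ are $q_j+m_{ij}\lambda$. For fixed $m_i$, they and the rest of $\Phi_\sigma$ are jointly independent of $(\lambda,e,a_{>i})$. A false message reveals $\lambda$, in addition to the true $a_{>i}$ and $\ell$ true blocks. Together these again exceed the advice by $n$ bits, so (iv) is safe.

After all indices have been treated, $Y$ receives the probes of every newly anchored action. Assert by probing that these actions are legal and that their copies and known registers, from this and earlier stages, are correct. Assert also that their transit pairs from earlier stages are valid. By the invariant, those pairs are then correct.

Every action that passes keys to a chance node on the path is now anchored. Hence the chance registers and reports of this stage are correct, and the invariant is restored.

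### C.5 Proof of Proposition 2

Put $D_1=-\mathbf 1[\text{some test fails}]$. Keep the variables $D_j$ from (4), and put $D_j=0$ for safe assertions. There is a polynomially bounded $N$ such that every policy satisfies
$$\varepsilon_j\le N(\varepsilon_{j-1}+2^{-n})-\mathbb E D_j\qquad(1\le j\le J).$$
Each $D_j$ is computed at $Y$. Define the reward by
$$Y=\sum_{j=1}^J N^{J-j}D_j .$$
Iterating the inequalities gives, for large $n$,
$$\mu_{\boldsymbol\pi}\le-\varepsilon_J+JN^J2^{-n}\le-\varepsilon_J+\tfrac14. \tag{5}$$
The honest policy has $\mathbb E D_j=0$ for every $j$, so $\mu^*_{\mathcal S}\ge0$.

Suppose $\mathcal S'$ is rejected. Some source $T$ contains an anchored $X$ and avoids $\mathbf O'_X$. Under a policy of $\mathcal S'$, the value of $X$ is determined by the values of $\mathbf O'_X$. If all assertions hold, that value contains $c_T$.

Apply Lemma 4 at the final stage with $\mathbf Z=\mathbf O'_X$, using only the probes as advice. The shares do not involve $c_T$, so (3) gives $1-\varepsilon_J\le2^{-n}$. By (5), $\mu^*_{\mathcal S'}\le-1/2$.

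Finally, a policy of a scope that drops an anchored action is a policy of $\mathcal S$ in which that action is always illegal. Then $\varepsilon_J=1$, and (5) again gives the required bound. All estimates hold for both finite and infinite action domains. This proves Proposition 2 and part 2 of Theorem 1. ∎
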